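\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Learning iterated function systems up to conjugacy\\ from a single scalar time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a generic finitely generated random iterated function system can be learnt on its attractor, up to a single diffeomorphism, from one scalar time series. The attractor is arbitrary, the generators need not be invertible, and the algorithm has explicit convergence rates and no tuning parameters. For diffeomorphisms driven by any irreducible Markov chain, we determine exactly when a dense trajectory fixes the system up to a single diffeomorphism. These results strengthen a theorem of Gibson and Lamb.
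\end{abstract}

\section{Introduction}

A basic task in time series analysis is to recover a dynamical system from measurements of one observable. For deterministic systems this rests on Takens' theorem \cite{T81}. We study the task when the map applied at each step is drawn at random from a finite list, and neither the state nor the draw is seen.

Let $M$ be a smooth manifold without boundary, of dimension $r\ge1$, embedded in a Euclidean space. Let $k\ge2$ and $[k]=\{1,\dots,k\}$. The \emph{generators} $f_1,\dots,f_k:M\to M$ and the \emph{observable} $\psi:M\to\R$ are of class $C^s$, $1\le s<\infty$. Spaces of maps carry the topology of $C^s$ convergence on compact sets. Let $\omega_0\omega_1\dots$ be a Markov chain on $[k]$ with irreducible transition matrix $P$ and any initial distribution. The random iterated function system (IFS) and its time series are
\[
x_{n+1}=f_{\omega_n}(x_n),\qquad z_n=\psi(x_n),\qquad n\ge0.
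\]
We assume that $x_0$ lies in a compact set $K$ with $f_i(K)\subset K$ for all $i$. We fix $d>0$ such that $K$ is covered by $O(\eps^{-d})$ sets of diameter $\eps$ as $\eps\to0$. The choice $d=r$ always works.

Let $A_i$ be the set of points $x$ such that $\{n:x_n\in U,\ \omega_{n-1}=i\}$ has positive upper density for every neighbourhood $U$ of $x$. We call $A=\bigcup_iA_i$ the \emph{attractor} of the trajectory. A \emph{conjugacy} between two systems is a diffeomorphism $h$ such that, after relabelling the symbols, $P'=P$, $\psi'\circ h=\psi$ and $f_i'\circ h=h\circ f_i$ for all $i$. A diffeomorphism between compact subsets of manifolds is a bijection which, like its inverse, extends to a $C^s$ map of a neighbourhood.

Gibson and Lamb \cite[Theorem 1.1]{GL} gave a method for learning an IFS of diffeomorphisms from unlimited data. They assume that the delay maps of different words are distinct embeddings, separate the images of these maps, and fit a model. Their model is \emph{bundle} diffeomorphic to the true system, which means that the change of coordinates may depend on a block of symbols. The method needs the data to reveal the embedded manifolds, whereas a trajectory often accumulates on a fractal. It gives no rates, and the choice of delay is left as an open problem.

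Call $P$ \emph{tie-free} if all its entries are less than $1$ and either
\begin{enumerate}[(I),nosep]
\item no row is a rearrangement of another row, or
\item all rows equal one vector, whose entries are distinct.
\end{enumerate}
Positive matrices of type (I) form an open set of full measure among stochastic matrices. Type (II) is the generic case of independent symbols. The following statement collects our results.

\begin{theorem}\label{th:main}\hfill
\begin{enumerate}[(a)]
\item For a residual set of $(f_1,\dots,f_k,\psi)$, every tie-free $P$, and every $K$ and $x_0$, the following holds almost surely. The time series determines $k$, $P$ and the IFS on its attractor. The change of coordinates depends only on the last symbol, and it is a single conjugacy if $P$ is positive. Moreover, an algorithm whose only input is $z_0,\dots,z_N$ returns, for some constant $C$ and all large $N$,
\begin{itemize}[nosep]
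\item the number $k$, and the matrix $P$ with error at most $N^{-1/2}(\log N)^C$;
\item all but $o(N)$ of the symbols $\omega_n$;
\item at all but $o(N)$ times, the state and its images under the admissible generators, in fixed smooth coordinates, with error at most $N^{-1/d}(\log N)^C$.
\end{itemize}
\item The same holds for \emph{every} family of injective generators satisfying the conditions of Proposition~\ref{pr:fixed}, with a prevalent observable.
\item Let $M$ be compact and connected. For an open and dense set of diffeomorphisms and observables, and \emph{every} irreducible $P$, the time series almost surely determines $M$, $k$, $P$ and the generators, provided that $(x_n,\omega_n)$ is dense in $M\times[k]$. The system is determined up to a single conjugacy if $P^\top P$ is irreducible, and for $r\ge2$ only then.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{th:alg}, \ref{th:model} and~\ref{th:rigid}. The last also shows that, for analytic systems, density in (c) can be weakened to a condition met by any limit sets of dimension greater than $r-1$. In the smooth category one cannot allow both ties and arbitrary attractors. In Section~\ref{ss:cantor} we find two generic systems which give the same time series, but have different symbol sequences and are not conjugate. Both satisfy \cite[Hypothesis 2.3]{GL}, so a further assumption is needed there too.

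Rates for learning switched systems from one trajectory are known when states and symbols are both observed \cite{WT}, and for linear systems with hidden state and observed symbols \cite{RPD}. Identifiability with hidden states and symbols is proved in \cite{BWL} for models with Gaussian transitions. Those works allow additive noise, which we do not. On the other hand, part (a) needs no model class, and no contraction, mixing or ergodicity of the state process.

The argument has three stages:
\begin{itemize}[nosep]
\item showing that the recent observations usually determine the state and the last symbol, and that the possible future observations always determine the state;
\item reading off the symbols from the frequencies with which nearby delay vectors branch;
\item building a model whose coordinates do not depend on a block of symbols.
\end{itemize}
These occupy Sections~\ref{s:sep}, \ref{s:chain} and~\ref{s:conj}, and Theorem~\ref{th:main} is proved at the end of Section~\ref{s:conj}. Section~\ref{s:ex} contains two examples, and Section~\ref{s:end} lists what remains open.

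\section{Separation of states and generators}\label{s:sep}

For a word $u=u_0\cdots u_{m-1}$ put $f_u=f_{u_{m-1}}\circ\dots\circ f_{u_0}$, and define the delay map
\[
\Phi_u(x)=\bigl(\psi(x),\psi(f_{u_0}x),\dots,\psi(f_ux)\bigr)\in\R^{m+1}.
\]
Stark, Broomhead, Davies and Huke \cite{SBDH} proved that, for generic diffeomorphisms and observables, each $\Phi_u$ with $m\ge2r$ is an embedding; see also \cite{BHMS}. This recovers the state when the word is known. We need to compare different words.

\subsection{Regular segments and tree coordinates}

We call $(x,u)\in K\times[k]^m$ a \emph{segment}, and $x,f_{u_0}x,\dots,f_ux$ its points. Vectors of observations carry the maximum norm.

\begin{definition}[Regular segment]
The segment $(x,u)$ is \emph{regular} if
\begin{enumerate}[(R1),nosep]
\item no other segment $(y,v)\in K\times[k]^m$ has $\Phi_v(y)=\Phi_u(x)$;
\item $D\Phi_u(x)$ is injective;
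\item the numbers $\psi(f_jf_ux)$, $j\in[k]$, are distinct.
\end{enumerate}
The set of regular segments is denoted by $\mathcal R_m$.
\end{definition}

\begin{lemma}\label{le:reg}
The set $\mathcal R_m$ is open in $K\times[k]^m$. For each compact $Q\subset\mathcal R_m$ there is $c>0$ with the following properties. If $(x,u)\in Q$, the numbers in (R3) are at least $c$ apart. If also $(y,v)$ is a segment with $\|\Phi_v(y)-\Phi_u(x)\|\le\rho\le c$, then $v=u$ and $|y-x|\le\rho/c$.
\end{lemma}

\begin{proof}
Let $(x,u)$ be regular. By (R2), $\Phi_u$ is a bi-Lipschitz immersion on an open neighbourhood $U$ of $x$. By (R1), the delay vectors of the segments outside $U\times\{u\}$ form a compact set that misses $\Phi_u(x)$. So the stated properties hold with one constant on a neighbourhood of $(x,u)$. This gives openness, and finitely many such neighbourhoods cover $Q$.
\end{proof}

Let $P(w\mid i)$ be the probability that the word $w$ follows the symbol $i$. Let $W_i$ be the set of words with $P(w\mid i)>0$, including the empty word. The \emph{tree coordinates} of $x$ are
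\[
\Theta_i(x)=\bigl(\psi(f_wx)\bigr)_{w\in W_i}\in\R^{W_i},
\]
and $\Theta_i^\kappa$ is the truncation to words of length at most $\kappa$. Given $m$, write $e_n=(x_{n-m},\omega_{n-m}\cdots\omega_{n-1})$ for the segment of the trajectory that ends at time $n$.

\begin{hypothesis}[Observable IFS]\label{hy:obs}\hfill
\begin{enumerate}[(H1),nosep]
\item Almost surely, for every $\eps>0$ there are $m\ge1$ and a compact $Q\subset\mathcal R_m$ such that $\{n:e_n\in Q\}$ has lower density at least $1-\eps$.
\item For some $\kappa$, each $\Theta_i^\kappa$ embeds a neighbourhood of $K$.
\end{enumerate}
\end{hypothesis}

For (H2) it suffices that $\Theta_i^\kappa$ is injective on $K$ and has injective derivative there. We verify the hypothesis in two settings.

\subsection{Generic generators}

Let $\Gamma$ be the directed graph with vertex set $M$ and an edge from $x$ to $f_i(x)$ for each pair $(x,i)$. Components, trees and cycles refer to the underlying undirected multigraph, so loops and double edges are cycles. Call a point \emph{critical} if some $Df_i$ is singular there. Put $m_0=2r^2$.

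\begin{definition}[General position]
The system $(f,\psi)$ is in \emph{general position} if the following hold.
\begin{enumerate}[(G1),nosep]
\item Every finite subgraph $(V,E)$ of $\Gamma$ satisfies
\begin{equation}\label{eq:count}
|V|-|\psi(V)|+\#\{x\in V:x\text{ is critical}\}\le r\,(|V|-|E|).
\end{equation}
\item $\ker D\Phi_u(x)\subset\ker Df_u(x)$ for all $x\in M$ and $u\in[k]^{m_0}$.
\item For $i\ne j$, the map $(\psi,f_i,f_j):M\to\R\times M^2$ is an immersion.
\end{enumerate}
\end{definition}

By (G1), a finite connected subgraph is a tree or has exactly one cycle. In the second case $\psi$ is injective on it and it has no critical point.

\begin{proposition}\label{pr:gp}
The systems in general position form a residual set.
\end{proposition}

\begin{proof}
Regard $(f,\psi)$ as one map $M\to M^k\times\R$. We use the multijet transversality theorem \cite[Theorem II.4.13]{GG} in the following form. In the space of $q$-tuples of $1$-jets with distinct sources, fix a submanifold of codimension greater than $qr$. Then the smooth maps whose $q$-tuples of jets all avoid it are residual in the Whitney $C^\infty$ topology. Hence countably many such submanifolds are avoided by a dense set of smooth maps. Avoiding them is a $G_\delta$ condition in our topology, because they are $\sigma$-compact.

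We work in countably many systems of charts, giving each of the $q$ points the same chart as a source and as a value. The sets below are then semialgebraic, hence finite unions of submanifolds. So it is enough to count codimensions.

For (G1), prescribe a labelled graph on $q$ distinct points, a partition of the points into $p$ sets on which $\psi$ is constant, and a singular generator at each of $b$ points. These conditions involve separate jet coordinates, and their codimension is at least $r|E|+q-p+b$. This exceeds $qr$ when \eqref{eq:count} fails. For (G3), the non-injective $(2r+1)\times r$ matrices have codimension $r+2$.

Now suppose that (G1) holds and (G2) fails. Then there is an orbit $x_0,\dots,x_{m_0}$ with nonzero tangent vectors $v_{n+1}=Df_{u_n}v_n$, all in $\ker D\psi$. Let $q$ be the number of distinct points on it.

If $q\ge2r$, the edges of the orbit impose at least $r(q-1)$ conditions. Given the direction of $v_0$, the equations $D\psi(x_n)v_n=0$ at the first visit to each point impose $q$ more, on different covectors. After the direction is projected out, the codimension is at least $r(q-1)+q-(r-1)>qr$.

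If $q<2r$, some point $x$ is visited at least $r+1$ times. The orbit has only one cycle, so each return to $x$ follows the same simple cycle, with word $w$ say. The covectors $D\psi(x)Df_w(x)^n$, $0\le n<r$, have a common nonzero null vector, so their determinant vanishes. This determinant is a nonzero polynomial in the derivatives: take $Df_w(x)$ to be a cyclic permutation matrix and $D\psi(x)$ a coordinate covector. On the $|w|$ points of the cycle we obtain codimension at least $r|w|+1$.
\end{proof}

The next result shows that Takens' $2r+1$ observations determine a state even when the word is unknown. For a single non-invertible map, reconstruction of the final state goes back to Takens \cite{T02}.

\begin{theorem}[Delay reconstruction with unknown symbols]\label{th:middle}
Assume (G1). Let $x_0,\dots,x_{2r}$ and $y_0,\dots,y_{2r}$ be orbits under any two words. If $\psi(x_n)=\psi(y_n)$ for all $n$, then $x_r=y_r$.
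\end{theorem}

\begin{proof}
Let $(V,E)$ be the union of the two paths in $\Gamma$, and put $\Delta=|V|-|\psi(V)|$. By \eqref{eq:count}, $\Delta$ is at most $r$ times the number of components that are trees. If there are none, $\psi$ is injective on $V$ and we are done.

Suppose the paths are disjoint and one of them is a tree. Its $2r+1$ points are distinct, and deleting them leaves $\psi(V)$ unchanged. So $\Delta>2r$, which is impossible.

In the remaining case the union is one tree, and $\Delta\le r$. The tree has a height function that increases by $1$ along each edge. By symmetry we may assume that $x_n$ has height $n$ and $y_n$ has height $n+a$, with $a\ge0$. If $a>0$, each $x_n$ shares its value of $\psi$ with a higher vertex. Then all the $x_n$ can again be deleted, which is impossible. So $a=0$, and the paths can meet only at equal times. Since they lie in a tree, these times form an interval. Each $x_n$ outside the interval can be deleted, so the interval omits at most $r$ of the times $0,\dots,2r$. It therefore contains $r$.
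\end{proof}

\begin{lemma}\label{le:exc}
Assume (G1). Call $x$ \emph{exceptional} if (i) another point in its component of $\Gamma$ has the same value of $\psi$, or (ii) $x$ is critical, or (iii) $\psi(f_ix)=\psi(f_jx)$ for some $i\ne j$. Then every orbit is at an exceptional point at most $4r$ times. It is at a point where two generators agree at most once.
\end{lemma}

\begin{proof}
Suppose the component of the orbit has a cycle. Every finite part of it lies in a finite connected subgraph containing that cycle. So there is no second cycle and no point of type (i) or (ii). A point of type (iii) is then the source of a double edge, so there is at most one. The orbit cannot return to it, since that would create a second cycle.

Suppose instead that the component is a tree. Then generators never agree on it, and the points of the orbit have distinct heights. The right side of \eqref{eq:count} is $r$ for every finite subtree. This allows at most $2r$ points of type (i) and $r$ of type (ii). Points of type (iii) on the orbit give disjoint pairs of vertices with equal values of $\psi$, so there are at most $r$ of them.
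\end{proof}

\begin{proposition}\label{pr:generic}
A system in general position satisfies Hypothesis~\ref{hy:obs} for every $K$, every $x_0$, and every $P$ with all entries less than $1$.
\end{proposition}

\begin{proof}
We first show that a segment in $K\times[k]^{m_0}$ without exceptional points is regular. By Theorem~\ref{th:middle}, any segment with the same delay vector lies in the same component. It has the same points because (i) fails, and then the same symbols because (iii) fails. This is (R1). Since (ii) fails, (G2) gives (R2). Condition (R3) is the failure of (iii) at the last point.

Let $\mathcal E$ be the compact set of non-regular segments in $K\times[k]^{m_0}$. By Lemma~\ref{le:exc}, each orbit in $K$ has $e_n\in\mathcal E$ at most $b=4r(m_0+1)$ times. Given $T$, there is an open $U\supset\mathcal E$ that no orbit in $K$ visits more than $b$ times in $T$ consecutive steps. Otherwise we could shrink $U$ and pass to a subsequence with the same word, the same visiting times and convergent initial points. The limit would visit $\mathcal E$ more than $b$ times. The complement $Q$ of $U$ is visited with lower density at least $1-b/T$. This proves (H1).

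For (H2) take $\kappa=m_0$. Every symbol has at least two admissible successors. Suppose $x\ne y$ and $\psi(x)=\psi(y)$. At most one generator identifies $x$ with $y$, for otherwise four edges on at most four vertices would violate \eqref{eq:count}. So if $\Theta_i^\kappa(x)=\Theta_i^\kappa(y)$, we can choose an admissible word of length $2r$, one letter at a time, along which the two orbits stay distinct. This contradicts Theorem~\ref{th:middle}. Likewise, if $v\ne0$ and $D\Theta_i^\kappa(x)v=0$, then (G3) lets us choose an admissible word $u$ of length $m_0$ with $Df_u(x)v\ne0$. This contradicts (G2).
\end{proof}

\subsection{Prescribed generators}

Many familiar IFSs have symmetries and are not in general position. For these we perturb only the observable. We use polynomial perturbations as in \cite{SYC}, and the Fubini argument of Bara\'nski, Gutman and \'Spiewak \cite{BGS}. A Borel set of observables is \emph{prevalent} if there is a finite-dimensional space of functions such that, for every $\psi$, the set contains $\psi+\alpha$ for almost every $\alpha$ in that space. Countable intersections of prevalent sets are also prevalent, in the general sense of \cite{HSY}.

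\begin{proposition}\label{pr:fixed}
Let $s\ge2$. Suppose that
\begin{enumerate}[(i),nosep]
\item each $f_i$ is injective on $K$ and has invertible derivative there;
\item $\{f_wx:w\in W_i\}$ is infinite for all $x\in K$ and $i\in[k]$;
\item the empirical measures of $(x_n,\omega_{n-1})$ converge almost surely to a non-random measure $\mu$, and distinct generators agree only on a $\mu$-null set.
\end{enumerate}
Then Hypothesis~\ref{hy:obs} holds for a prevalent set of observables.
\end{proposition}

\begin{proof}
Let $\alpha$ range over polynomials of a degree so large that values and derivatives can be prescribed at the finitely many points considered. We use two facts.

First, the functionals $\alpha(x)-\alpha(y)$, taken over pairs $x\ne y$ involving $p$ points in all, have rank at least $p/2$. Indeed the rank is $p$ minus the number of components of the graph of pairs. Second, consider affine equations in $\alpha$ that depend in a $C^1$ way on a parameter in a $b$-dimensional manifold. For almost every $\alpha$, they fail at every parameter where their rank exceeds $b$. Indeed the solutions locally lie in a $C^1$ manifold of dimension less than that of the space of polynomials.

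Fix a segment $(x,u)\in K\times[k]^m$ with at least $2r+1$ distinct points, at none of which two generators agree. We claim that it is regular for almost every $\alpha$. By (i), only finitely many other segments share a point with it at the same time. Each of these differs from it at some point, so almost every $\alpha$ distinguishes them from it. For the remaining segments $(y,v)$, the equations $\Phi_v(y)=\Phi_u(x)$ have rank greater than $r$, and the second fact gives (R1). The derivatives of $\alpha$ at $r$ distinct points can be chosen to make $D\Phi_u(x)$ injective, so (R2) fails only on a proper algebraic set. The same is true of (R3).

By the martingale law of large numbers, the empirical measures of $e_n$ converge almost surely to the law $\mu_m$ of a segment started from $\mu$. Each point of that segment has the same distribution as the first, so almost surely no two generators agree at any of them. By (ii), the Markov chain $(x_n,\omega_{n-1})$ has no finite closed class, so it visits infinitely many points almost surely. Hence the $\mu_m$-probability $\beta_m$ of having at least $2r+1$ distinct points tends to $1$.

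The proof of Lemma~\ref{le:reg} shows that regularity is open jointly in the segment and the observable. So Fubini's theorem applies, and $\mu_m(\mathcal R_m)\ge\beta_m$ for all $m$, for a prevalent observable. Choose $m$ with $\beta_m>1-\eps$, and a compact $Q\subset\mathcal R_m$ whose relative interior has measure greater than $1-\eps$. This gives (H1).

By (ii) and compactness, there is $\kappa$ such that $\{f_wx:w\in W_i,\ |w|\le\kappa\}$ has at least $4r+1$ points for all $x\in K$ and all $i$. By (i), the equations $\Theta_i^\kappa(x)=\Theta_i^\kappa(y)$ have rank greater than $2r$ for distinct $x,y\in K$. So do the equations $D\Theta_i^\kappa(x)v=0$ for $x\in K$ and unit vectors $v$. The second fact gives (H2).
\end{proof}

\section{Recovering the driving Markov chain}\label{s:chain}

With full observations, Alexander, Meiss, Bradley and Garland \cite{AMBG} detect generators from the way the image of a small neighbourhood splits into pieces. In delay coordinates such splitting appears as false nearest neighbours \cite{KBA}. On a disconnected attractor, continuity cannot match the pieces found in different neighbourhoods. We match them by their frequencies.

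\subsection{Procedure to count branches}

Given $z_0,\dots,z_N$, put $l=\lceil\log\log N\rceil$ and $\delta=1/\log N$. For $\rho>0$, a \emph{$\rho$-cell} is a nonempty set consisting of all times $l\le n<N$ for which $(z_{n-l},\dots,z_n)$ lies in a given half-open cube of the grid $\rho\mathbb Z^{l+1}$. Below, ties are broken arbitrarily and undefined quantities are given arbitrary values.

\begin{algorithm}[Branch counting]\label{al:main}\hfill

\noindent\textbf{Input.} The observations $z_0,\dots,z_N$.

\noindent\textbf{Outputs.} Estimates $\hat k$, $\hat P$, $\hat\omega_n$ and $\hat\theta_n$.

\noindent\textbf{Steps.}
\begin{enumerate}[nosep]
\item In each $\delta$-cell, sort the times $t$ by $z_{t+1}$ and cut at every gap longer than $\sqrt\delta$. Call the pieces \emph{branches}. Let $b_n$ be the number of branches in the cell of $n$. Let $R_n$ list their relative sizes in decreasing order, padded with zeros. Let $p_n$ be the relative size of the branch containing $n$.
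\item Give the time $n$ the \emph{signature} $R_{n+1}$. Form classes as follows until no time remains. Choose the signature of a remaining time that is within $N^{-1/4}$ of the signatures of as many remaining times as possible. Remove those times as a class.
\item Let $\beta$ be the largest entry of the first signature chosen. Suppose that more than a fraction $(1+\beta)/2$ of the times $n$ in the first class also have $n+1$ in it. In that case discard the classes and redo step 2 with the signature $p_n$.
\item For each class $a$, let $b(a)$ be the lower median of $b_{n+1}$ over $n\in a$. Link $a$ to the $b(a)$ classes that most often contain $n+1$ for $n\in a$. Keep the classes that can be reached from the first. Let $\hat k$ be their number, and let $\hat\omega_n$ be the class of $n$ if that class is kept. If $a$ is linked to $a'$, let $\hat P_{aa'}$ be the median of $p_n$ over $n-1\in a$, $n\in a'$. Otherwise let $\hat P_{aa'}=0$.
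\item Let $\rho$ be the smallest of $1,2^{-1},\dots,2^{-N}$ for which there are at most $N/(\log N)^4$ cells. For a word $w$, let $\hat\theta_n(w)$ be the median of $z_{t+|w|}$ over the times $t$ in the $\rho$-cell of $n$ with $\hat\omega_t\cdots\hat\omega_{t+|w|-1}=w$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:alg}
Assume (H1), and let $P$ be tie-free. There is a constant $C$ such that almost surely, for all large $N$ and after relabelling, the following hold.
\begin{enumerate}[(i),nosep]
\item $\hat k=k$ and $\max_{i,j}|\hat P_{ij}-P_{ij}|\le N^{-1/2}(\log N)^C$.
\item $\hat\omega_n=\omega_n$ for all but $o(N)$ times $n<N$.
\item For each word $w$, all but $o(N)$ of the times $n<N$ with $w\in W_{\omega_{n-1}}$ satisfy
\[
|\hat\theta_n(w)-\psi(f_wx_n)|\le N^{-1/d}(\log N)^C.
\]
\end{enumerate}
\end{theorem}

Up to the logarithm, the rate in (i) is the one available when the symbols are observed. We give the proof in the next subsection.

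\subsection{Proof of Theorem~\ref{th:alg}}

We use martingale estimates in place of mixing. They apply because membership of a cell is decided before the next symbol is drawn.

\begin{lemma}\label{le:azuma}
Fix a nonempty word $w$, and put $\xi_t=\mathbf 1[\omega_t\cdots\omega_{t+|w|-1}=w]-P(w\mid\omega_{t-1})$. Almost surely, for all large $N$, every cell $I$ at each of the scales $\delta,1,2^{-1},\dots,2^{-N}$ satisfies
\[
\Bigl|\sum_{t\in I}\xi_t\Bigr|\le\sqrt{|w|\,|I|}\,\log N.
\]
\end{lemma}

\begin{proof}
Fix a scale, a time $n$, and a residue modulo $|w|$. Let $t_1<t_2<\dots$ be the times in $[n,N)$ with that residue whose delay vector lies in the same cube as that of $n$. They are stopping times for the filtration $\mathcal F_t=\sigma(\omega_0,\dots,\omega_{t-1})$, and they are at least $|w|$ apart. So $\xi_{t_1},\xi_{t_2},\dots$, continued by zeros, are martingale differences bounded by $1$. By Azuma's inequality, the sum of the first $a$ exceeds $\sqrt a\log N$ in modulus with probability at most $2e^{-(\log N)^2/2}$.

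There are $O(N^3)$ choices of scale, $n$, residue and $a\le N$. By the Borel--Cantelli lemma none of these events occurs for large $N$. Now take $n=\min I$, and add over the residues using the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
\emph{Cells.} Let $L\ge1$ be a Lipschitz constant on $K$ for $\psi$ and the generators. For each of the $k^l$ words $u$ of length $l$, the map $\Phi_u$ is $L^{l+1}$-Lipschitz on $K$. A set of diameter $\rho$ meets at most $2^{l+1}$ cubes. Hence, for all $\rho\le1$,
\begin{equation}\label{eq:cells}
\#\{\rho\text{-cells}\}\le B\rho^{-d},\qquad B=(\log N)^{O(1)}.
\end{equation}
Fix $\eps>0$, take $m$ and $Q$ from (H1), and take $c$ from Lemma~\ref{le:reg}. For large $N$ we have $l\ge m$. If $e_n\in Q$ and $\rho\le c$, every $t$ in the $\rho$-cell of $n$ then satisfies
\begin{equation}\label{eq:close}
\omega_{t-1}=\omega_{n-1},\qquad |x_t-x_n|\le L^m\rho/c.
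\end{equation}

\emph{Step 1.} Let $e_n\in Q$. By \eqref{eq:close}, $z_{t+1}=\psi(f_{\omega_t}x_n)+O(\delta)$ throughout the $\delta$-cell of $n$. The numbers $\psi(f_jx_n)$ are at least $c$ apart. So for large $N$ the branches are exactly the level sets of $\omega_t$ in the cell.

The $\delta$-cells with fewer than $N\delta^d/(B\log N)$ elements contain at most $N/\log N$ times in all. If the cell of $n$ is not one of these, Lemma~\ref{le:azuma} shows that each symbol $j$ has frequency within
\[
\eta=\log N\,\sqrt{B\delta^{-d}\log N/N}=N^{-1/2}(\log N)^{O(1)}
\]
of $P_{\omega_{n-1}j}$ in it. Call $n$ \emph{accurate} if $b_n$ is the number of positive entries in row $\omega_{n-1}$ of $P$, the list $R_n$ is within $\eta$ of that row sorted, and $|p_n-P_{\omega_{n-1}\omega_n}|\le\eta$. We have shown that at most $\eps N+o(N)$ times are inaccurate. Since $\eta$ does not depend on $\eps$, only $o(N)$ times are inaccurate.

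\emph{Steps 2 and 3.} Each symbol $i$ has a limiting frequency $\pi_i>0$, and each pair $ij$ has frequency $\pi_iP_{ij}$. Let $P$ be of type (I). Apart from $o(N)$ times, the signature of $n$ is within $\eta$ of one of $k$ distinct points, indexed by $\omega_n$. Note that $\eta=o(N^{-1/4})$. A ball of radius $N^{-1/4}$ therefore contains accurate signatures of at most one symbol. If it is centred at such a signature, it contains all of them.

By maximality, each of the first $k$ classes then agrees, up to $o(N)$ times, with $\{n<N:\omega_n=i\}$ for a new symbol $i$. The other classes contain $o(N)$ times in all. If $i$ is the symbol of the first class, the fraction tested in step 3 is $P_{ii}+o(1)$, while $\beta=\max_jP_{ij}+o(1)$. Since $\max_jP_{ij}<1$, the classes are not discarded.

If $P$ is of type (II), the first class contains all but $o(N)$ times. The tested fraction tends to $1$, so step 2 is redone. Apart from $o(N)$ times, the new signature $p_n$ is within $\eta$ of one of $k$ distinct numbers, indexed by $\omega_n$. The same description of the classes follows.

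\emph{Step 4.} For the class $a$ of a symbol $i$, the median $b(a)$ is the number of admissible successors of $i$. The class of each such successor follows $a$ a positive proportion of the time. Every other class does so $o(N)$ times. So the links out of $a$ are the true transitions, and by irreducibility exactly the first $k$ classes are kept. Most times entering the median $\hat P_{ij}$ are accurate and correctly labelled, so $|\hat P_{ij}-P_{ij}|\le\eta$. This proves (i) and (ii).

\emph{Step 5.} By \eqref{eq:cells}, the chosen scale satisfies $\rho\le2\bigl(B(\log N)^4/N\bigr)^{1/d}$. For the empty word, (iii) is now immediate. Otherwise let $p$ be the least positive value of $P(w\mid i)$. Call $t$ \emph{mislabelled} if the estimated word of length $|w|$ starting at $t$ is wrong or undefined. By (ii) there are $o(N)$ such times.

Discard the $\rho$-cells with fewer than $(\log N)^3$ elements, and those in which more than a fraction $p/4$ of the times are mislabelled. This removes $o(N)$ times. Let $n$ be a remaining time with $e_n\in Q$ and $w\in W_{\omega_{n-1}}$. By \eqref{eq:close} and Lemma~\ref{le:azuma}, the true word is $w$ at a fraction at least $p-o(1)$ of the times in its cell. So the true word is $w$ at more than half of the times entering the median $\hat\theta_n(w)$. At those times \eqref{eq:close} gives $|z_{t+|w|}-\psi(f_wx_n)|=O(\rho)$, which is at most $\rho\log N$ for large $N$. Since $\eps$ was arbitrary, (iii) follows.
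\end{proof}

\section{Identifying conjugate iterated function systems}\label{s:conj}

As observed in \cite[Section 4]{GL}, the dynamics on delay vectors cannot in general be written with only $k$ generators. In tree coordinates it can. Describing a state by its responses to all future inputs is an old idea in realisation theory \cite{Ne}, and it reappears in causal and predictive states \cite{CY,LSS}. Here the inputs are hidden, and Theorem~\ref{th:alg} supplies them.

\subsection{The model on the attractor}

The signatures chosen for the kept classes converge to $k$ distinct limits. We use these to label the classes consistently as $N$ grows. The links give the sets $W_i$. Give $\R^{W_i}$ the product topology, and let $\hat A_i$ be the set of points all of whose neighbourhoods $U$ satisfy
\[
\limsup_{N\to\infty}\frac1N\,\#\{n<N:\hat\omega_{n-1}=i,\ \hat\theta_n\in U\}>0.
\]
For $P_{ij}>0$ define $S_j:\R^{W_i}\to\R^{W_j}$ by $(S_j\theta)(w)=\theta(jw)$. The learnt model has state spaces $\hat A_i$, generators $S_j$, transition matrix $\lim\hat P$, and observable $\theta\mapsto\theta(\emptyset)$. It is a function of the time series alone.

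\begin{theorem}\label{th:model}
Assume Hypothesis~\ref{hy:obs}, and let $P$ be tie-free. Almost surely $\hat A_i=\Theta_i(A_i)$, and for $P_{ij}>0$ we have
\[
f_j(A_i)\subset A_j,\qquad \Theta_j\circ f_j=S_j\circ\Theta_i,\qquad \Theta_i(x)(\emptyset)=\psi(x).
\]
Truncation to finitely many coordinates identifies $\hat A_i$ with a diffeomorphic copy of $A_i$. If $P$ is positive, all the $\Theta_i$ coincide, and they give a conjugacy from the IFS on $A$ to the learnt model.
\end{theorem}

\begin{proof}
A basic neighbourhood involves finitely many coordinates. By Theorem~\ref{th:alg}, we may therefore replace $(\hat\omega_{n-1},\hat\theta_n)$ by $(\omega_{n-1},\Theta_i(x_n))$ without changing $\hat A_i$. Continuity then gives $\Theta_i(A_i)\subset\hat A_i$. A point outside $\Theta_i(A_i)$ has a closed neighbourhood whose preimage in $K$ is compact and disjoint from $A_i$. This preimage is covered by finitely many open sets, each visited with $\omega_{n-1}=i$ only at a set of times of density zero. So the point is not in $\hat A_i$.

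For each $U$ in a countable base of $M$, the martingale law of large numbers gives
\[
\frac1N\sum_{1\le n<N}\mathbf 1[x_n\in U,\ \omega_{n-1}=i]\bigl(\mathbf 1[\omega_n=j]-P_{ij}\bigr)\to0.
\]
Hence $f_j(A_i)\subset A_j$ when $P_{ij}>0$. The two identities follow from the definitions, and the claim about truncation is (H2). If $P$ is positive, every $W_i$ is the set of all words.
\end{proof}

\subsection{Arbitrary transition matrices}

When $P$ has ties, we separate the generators geometrically, as in \cite{GL}. A word is \emph{admissible} if all its transitions have positive probability, and its \emph{sheet} is $Z_u=\Phi_u(M)$. Distinct delay maps can have the same image, so we state the separation condition for the sheets themselves.

\begin{hypothesis}[Separated sheets]\label{hy:sheets}
The manifold $M$ is compact and connected, and the generators are diffeomorphisms. There are $\ell\ge1$ and $1\le\nu\le s$ such that $\Phi_u$ is an embedding for every admissible $u$ of length $\ell$. The sheets of two different such words have no common point at which they have the same $\nu$-jet as submanifolds.
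\end{hypothesis}

The hypothesis persists when $\nu$ or $\ell$ is increased. For $\ell$, project onto a block of coordinates where the two words differ. This maps their sheets diffeomorphically onto the sheets of the subwords.

\begin{proposition}\label{pr:sheets}
Let $M$ be compact and connected. For an open and dense set of diffeomorphisms and observables, Hypothesis~\ref{hy:sheets} holds for every $P$, with $\nu=1$ and $\ell=2r+2m_0+1$.
\end{proposition}

\begin{proof}
We impose the condition on all words of length $\ell$. It is open by compactness. For density, consider the open condition
\begin{enumerate}[nosep]
\item[(G4)] for $i\ne j$, zero is a regular value of $\psi\circ f_i-\psi\circ f_j$ and of $\psi\circ f_i^{-1}-\psi\circ f_j^{-1}$.
\end{enumerate}
It is also dense. Indeed, make the system smooth and the graphs of the generators pairwise transverse. Then $f_i$ and $f_j$ agree at finitely many points, at which $Df_i-Df_j$ is invertible, and likewise for the inverses. Add a linear function of the ambient coordinates to $\psi$. For almost every choice, $D\psi$ is nonzero at the images of those points, and parametric transversality gives (G4) elsewhere.

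By Proposition~\ref{pr:gp}, it now suffices to treat systems satisfying (G1)--(G4). Each $\Phi_u$ is injective by Theorem~\ref{th:middle} and is an immersion by (G2). Suppose that $u\ne v$ and that the sheets are tangent at $\Phi_u(x)=\Phi_v(y)$. Then $D\Phi_u(x)=D\Phi_v(y)J$ for a linear isomorphism $J$. Transport it along the two orbits to isomorphisms $J_n:T_{x_n}M\to T_{y_n}M$, so that $D\psi(x_n)=D\psi(y_n)J_n$ for all $n$.

By Theorem~\ref{th:middle}, $x_n=y_n$ for $r\le n\le\ell-r$. By Lemma~\ref{le:exc}, the words differ at no more than one of the $2m_0+1$ steps in this range. So the orbits share a block of $m_0$ steps, with the same points and symbols. By (G2), $J_n$ is the identity on this block.

If the words differ after the block, let $n$ be the first such place. Then $x_n=y_n$ and $J_n$ is the identity. Hence $\psi\circ f_{u_n}-\psi\circ f_{v_n}$ vanishes at $x_n$ together with its derivative, contrary to (G4). Otherwise take the last difference before the block, and argue in the same way with the inverses.
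\end{proof}

Let $\Lambda_i$ be the set of limit points of the subsequence $(x_n)_{\omega_n=i}$. If $(x_n,\omega_n)$ is dense in $M\times[k]$, then every $\Lambda_i$ is $M$. Call a run \emph{typical} if it has the following two properties.
\begin{enumerate}[(T1),nosep]
\item For each admissible $u$, every point of $\Lambda_{u_0}$ is a limit of $x_n$ along times at which $\omega_n\omega_{n+1}\cdots$ begins with $u$.
\item For each $m$, rational box $U\subset\R^{m+1}$ and symbol $i$, consider the times with $(z_{n-m},\dots,z_n)\in U$ and $\omega_{n-1}=i$. If there are infinitely many, then $\omega_n=j$ has frequency $P_{ij}$ among them.
\end{enumerate}
Almost every run is typical. For (T1), apply the conditional Borel--Cantelli lemma to a countable base of $M$. For (T2), use the strong Markov property and the law of large numbers.

Consider the equivalence relation on symbols generated by having a common predecessor, and write $\langle i\rangle$ for the class of $i$. There is only one class exactly when $P^\top P$ is irreducible.

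\begin{theorem}\label{th:rigid}
Let two systems satisfy Hypothesis~\ref{hy:sheets}, and let typical runs of them give the same time series. Assume, for both systems, that every $\Lambda_i$ is the whole manifold. Alternatively, assume that both are real analytic and that no $\Lambda_i$ lies in a proper closed analytic subset.

Then $k'=k$ and, after relabelling, $P'=P$. There are diffeomorphisms $h_\gamma:M\to M'$, one for each class $\gamma$, with
\begin{equation}\label{eq:conj}
\psi'\circ h_\gamma=\psi,\qquad f_i'\circ h_{\langle i\rangle}=h_{\langle j\rangle}\circ f_i\quad\text{whenever }P_{ij}>0.
\end{equation}
In particular, the systems are conjugate if $P^\top P$ is irreducible. If the first system satisfies (G1), then $\omega'_n=\omega_n$ for all $n\ge r$, with at most one exception.
\end{theorem}

\begin{proof}
Take common values of $\ell$ and $\nu$. Call a word \emph{long} if it is admissible and has length at least $\ell$.

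\emph{The sheets agree.} Let $u$ be long. By (T1), the points of $\Phi_u(\Lambda_{u_0})$ are limits of observed delay vectors. So they lie in the union of the sheets $Z'_v$ with $|v|=|u|$. The preimage of this union under $\Phi_u$ is closed, and it is analytic in the analytic case. It is therefore all of $M$. By symmetry the two unions of sheets coincide, and $\dim M'=\dim M$.

The closed sets $Z_u\cap Z'_v$ cover $Z_u$, so their relative interiors have dense union. Hence the closed sets on which $Z_u$ and $Z'_v$ have the same $\nu$-jet also cover $Z_u$. They are disjoint by Hypothesis~\ref{hy:sheets}, and $Z_u$ is connected. So $Z_u\subset Z'_v$ for one $v$. Both are compact connected manifolds of the same dimension, so they are equal. We obtain a length-preserving bijection $\tau$ between the long words of the two systems, and diffeomorphisms
\[
h_u=(\Phi'_{\tau(u)})^{-1}\circ\Phi_u,\qquad \psi'\circ h_u=\psi.
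\]

\emph{The dependence on the word disappears.} Projecting onto a block of coordinates shows that $\tau$ commutes with taking long subwords. Let $u$, $v$ and $uv$ be long. Projecting $\Phi_{uv}=\Phi'_{\tau(uv)}\circ h_{uv}$ onto the blocks of $u$ and of $v$ gives
\[
h_{uv}=h_u,\qquad h_v=f'_{\tau(u)}\circ h_u\circ f_u^{-1}.
\]
The last expression does not involve $v$. So $h_v=h_{\tilde v}$ whenever $v_0$ and $\tilde v_0$ have a common predecessor. Hence $h_v$ depends only on $\langle v_0\rangle$, and we write it as $h_{\langle v_0\rangle}$.

Next let $uiv$ be admissible, with $u$ and $v$ long. The letter of $\tau(uiv)$ in the position of $i$ is the last letter of $\tau(ui)$ and the first letter of $\tau(iv)$. Given $i$, the words $u$ and $v$ can be chosen independently, so this letter depends only on $i$. Every long word extends in both directions, so $\tau$ acts letter by letter. So does its inverse. Thus $k'=k$, and we relabel so that $\tau$ is the identity. Dropping the first coordinate from $\Phi_{iv}=\Phi'_{iv}\circ h_{\langle i\rangle}$ gives \eqref{eq:conj}.

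\emph{The chains agree.} Let $u$ be a long word ending in $i$. Let $X$ be the set of $x$ for which $\Phi_u(x)$, or $\Phi_{uj}(x)$ for some admissible $uj$, lies on a second sheet. This set is closed and nowhere dense, and it is analytic in the analytic case. Choose $x\in\Lambda_{u_0}\setminus X$. Choose an open rational box around $\Phi_u(x)$ that meets neither $\Phi_u(X)$ nor another sheet. By (T1) the delay vector enters this box infinitely often. At those times it lies on only one sheet, and so does its extension by the next observation. Both runs therefore have last symbol $i$ and the same next symbol. By (T2), $P'_{ij}=P_{ij}$.

Finally, by \eqref{eq:conj}, the points $h_{\langle\omega'_n\rangle}^{-1}(x'_n)$ form an orbit of the first system with symbols $\omega'_n$ and observations $z_n$. Under (G1) it equals $x_n$ for $n\ge r$, by Theorem~\ref{th:middle}. Lemma~\ref{le:exc} gives the last claim.
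\end{proof}

\begin{proposition}\label{pr:sharp}
Assume Hypothesis~\ref{hy:sheets}, with $r\ge2$ and $P^\top P$ reducible. Then there is a $C^s$ system with the same sheets and the same time series that is not conjugate to the given one. Its trajectory is dense in $M\times[k]$ whenever the given one is.
\end{proposition}

\begin{proof}
The function $\psi$ is not constant, so it is a local coordinate near some point. Since $r\ge2$, there is a diffeomorphism $\chi\ne\mathrm{id}$, supported there, with $\psi\circ\chi=\psi$. Put $h_\gamma=\chi$ for one class and $h_\gamma=\mathrm{id}$ for the others. All successors of a symbol lie in one class, so \eqref{eq:conj} defines generators $f'_i$, with $\psi'=\psi$. The orbit $x'_n=h_{\langle\omega_n\rangle}(x_n)$ gives the same time series, and $\Phi'_u\circ h_{\langle u_0\rangle}=\Phi_u$ for admissible $u$.

A conjugacy $h$ with relabelling $\sigma$ would give $\Phi'_{\sigma(u)}\circ h=\Phi'_u\circ h_{\langle u_0\rangle}$. The sheets are distinct and embedded, so $\sigma(u)=u$ and $h=h_{\langle u_0\rangle}$ for every long $u$. This is impossible, because the $h_\gamma$ are not all equal.
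\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In (a), Hypothesis~\ref{hy:obs} holds by Propositions~\ref{pr:gp} and~\ref{pr:generic}. In (b), it holds by Proposition~\ref{pr:fixed}. Theorem~\ref{th:model} then gives the model, and Theorem~\ref{th:alg} gives the rates. The words of length at most $\kappa+1$ in Theorem~\ref{th:alg}(iii) give the coordinates $\Theta^\kappa_{\omega_{n-1}}(x_n)$ of the state and $\Theta_j^\kappa(f_jx_n)$ of its admissible images. Part (c) follows from Proposition~\ref{pr:sheets}, Theorem~\ref{th:rigid} and Proposition~\ref{pr:sharp}.
\end{proof}

\section{Examples}\label{s:ex}

The first example applies Theorem~\ref{th:main}(b) to a fractal attractor. The second shows what can go wrong when probabilities are tied.

\subsection{A M\"obius gasket}

The following generators are studied numerically in \cite{GL}. Let $M$ be the Riemann sphere, let $K$ be the closed unit disc, and put
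\[
f_j(x)=e^{2\pi\mathrm i(j-1)/3}\,\frac{(\sqrt3-1)x+1}{\sqrt3+1-x},\qquad j=1,2,3.
\]
Choose them independently, with three distinct positive probabilities. They are diffeomorphisms that map $K$ into itself. No two agree on $K$, because their common zero lies outside it. The map $f_1$ is parabolic with fixed point $1$, and $f_2(1)\ne1$. So every point has an infinite orbit.

On $K$ we have $|f_j'(x)|=3/|\sqrt3+1-x|^2\le1$, with equality only at $x=1$. Thus the generators do not expand distances, and $f_2\circ f_2$ is a strict contraction. Almost surely, all trajectories with the same symbols approach one another. By the ergodic theorem, their empirical measures converge to one stationary measure. Proposition~\ref{pr:fixed} applies. For a prevalent $C^2$ observable, the three maps on the gasket are therefore learnt up to a single conjugacy, at the rates of Theorem~\ref{th:alg}.

\subsection{A fair coin on a Cantor set}\label{ss:cantor}

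Let $M$ be the circle, and let $K$ be the union of two disjoint closed arcs $I_1$ and $I_2$. Let $f_1,f_2$ be orientation-preserving diffeomorphisms with $f_i(K)\subset\operatorname{int}I_i$ and $|f_i'|<1$ on $K$. Exchange the two maps on $I_2$:
\[
(g_1,g_2)=(f_1,f_2)\ \text{ on }I_1,\qquad (g_1,g_2)=(f_2,f_1)\ \text{ on }I_2.
\]
Each $g_i$ is an orientation-preserving embedding of two arcs, so it extends to a diffeomorphism of the circle.

Drive $f$ by a fair coin $\omega$, with $x_0\in I_1$, and put $\omega_{-1}=1$. Let $\omega'_n=1$ if $\omega_n=\omega_{n-1}$, and $\omega'_n=2$ otherwise. Then $\omega'$ is also a fair coin, and $g_{\omega'_n}(x_n)=f_{\omega_n}(x_n)$. The two systems have the same trajectory, yet their symbols disagree half of the time under either labelling. They are not conjugate on the attractor, since each $f_i$ has a fixed point there, while $g_2$ exchanges the two arcs.

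No residual condition excludes this. Restriction to $K$ is a continuous open surjection from orientation-preserving diffeomorphisms onto orientation-preserving embeddings of $K$. Such a map between Polish spaces sends residual sets to residual sets: the image of a dense $G_\delta$ has the Baire property, and preimages of meagre sets are meagre. The exchange, with $\psi$ unchanged, is a homeomorphism between two nonempty open sets of restricted systems. So every residual set contains systems $(f,\psi)$ and $(g,\psi)$ related as above. In particular, both can be in general position and satisfy Hypothesis~\ref{hy:sheets}.

\section{Conclusions}\label{s:end}

A generic random IFS is determined on its attractor, up to one diffeomorphism, by a single scalar time series. It can be learnt without knowing the state space, the number of generators or a suitable delay. With tied probabilities, a generic IFS of diffeomorphisms is still determined by a dense trajectory, and the remaining freedom is described exactly by \eqref{eq:conj}.

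Three questions are left open. We have no rate for the $o(N)$ exceptional times in Theorem~\ref{th:alg}. The exponent $1/d$ uses only one derivative, and we expect that it can be improved for smoother systems. Finally, all our observations are exact, and the algorithm would need to be changed to handle measurement noise.

\end{document}
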